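# A limit to multi-step inertia: nonlinear strongly monotone equations are strictly harder than affine ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far inertia can improve the R-linear rate of projection methods for variational inequalities with a $\varrho$-strongly pseudomonotone, $L$-Lipschitz operator. For affine strongly monotone equations, the best factor per operator evaluation is a classical number $r_{\rm aff}$, which multi-step inertial methods approach. We prove that for every $0<\varrho<L$ this factor is out of reach for nonlinear operators. In an infinite-dimensional separable Hilbert space, every deterministic or randomized method based on operator evaluations has worst-case factor at least some $r>r_{\rm aff}$, even on unconstrained strongly monotone problems. The gap persists as $\varrho/L\to0$: the constant $4/(3\sqrt3)$ in the lower bound of Shugart and Altschuler, which is exact for affine equations, can be replaced by a strictly smaller one. We do not estimate the size of the gap.

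**Keywords** Multi-step inertia · Projection and contraction · Variational inequality · Linear convergence · Lower bound

**Mathematics Subject Classification** 47H05 · 47J20 · 65K15 · 90C60

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and an operator $\mathcal F:H\to H$, the variational inequality $VI(\mathcal F,C)$ asks for $u\in C$ with
$$\langle \mathcal Fu,y-u\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
When $C=H$, this is the equation $\mathcal Fu=0$.

Okeke et al. [10] recently added two inertial terms to the projection and contraction method of He [5]:
$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_n\mathcal Fw_n),\\ d_n=w_n-y_n-\lambda_n(\mathcal Fw_n-\mathcal Fy_n),\\ x_{n+1}=w_n-\rho\beta\rho_nd_n,\end{cases}\tag{1.2}$$
where $\lambda_n$ and $\rho_n$ are adaptive. For a companion scheme with two inertial parameters, they state R-linear convergence when $\mathcal F$ is $\varrho$-strongly pseudomonotone and $L$-Lipschitz [10, Theorem 4.3]. Their motivation, taken from Polyak [12] and from Poon and Liang [13], is that several inertial terms may accelerate a method when one does not. That expectation comes from linear models, whereas the convergence theorem concerns nonlinear operators. We ask whether the full acceleration available on linear models can be carried over.

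For affine strongly monotone equations, this acceleration is known exactly. Put $q=\varrho/L$ and $\alpha=\arccos q$. The best asymptotic factor per evaluation for polynomial iterations is
$$r_{\rm aff}(q)=2\sin\frac{\pi\alpha}{4\pi-2\alpha}=1-\frac4{3\sqrt3}\,q+O(q^2);\tag{1.3}$$
see Beckermann et al. [2]. Stationary multi-step methods of the kind studied by Niethammer and Varga [9] come arbitrarily close to it. For nonlinear problems, including strongly pseudomonotone ones, Kotsalis et al. [7] obtained the dimension-free factor $(1+q)^{-1/2}=1-q/2+O(q^2)$.

Lower bounds were given by Ibrahim et al. [6] and Azizian et al. [1]. The sharpest one that we know as $q\to0$ is due to Shugart and Altschuler [15]. It says that, after $n$ steps of a Krylov method, the relative error can be as large as
$$\exp\Big(-\Big(\frac4{3\sqrt3}+o(1)\Big)qn\Big).\tag{1.4}$$

**Remark 1.1** These lower bounds use affine operators, and by (1.3) no affine equation can improve (1.4). Whether nonlinearity makes a problem harder depends on the class. For contractions, affine maps are exactly the worst case [11]. For smooth strongly convex minimization, quadratics are not, as Drori and Taylor [4] showed. Their result is the closest to ours in spirit, but its factor $1-\sqrt q$ is smaller than $r_{\rm aff}(q)$, so it does not decide our question.

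Our contributions are as follows.

- For every $q\in(0,1)$, we construct a $q$-strongly monotone, $1$-Lipschitz operator on $\ell^2$ that reveals one coordinate per evaluation and whose zero decays with a ratio $r(q)>r_{\rm aff}(q)$. For small $q$ we obtain $r(q)\ge e^{-c_*q}$, with an absolute constant $c_*<4/(3\sqrt3)$ (Theorem 3.3).
- We deduce that, in an infinite-dimensional separable space, no deterministic or randomized method has a worst-case factor per evaluation below $r(q)$ (Theorem 3.5). This strictly improves (1.4).
- We conclude that the best rates of multi-step inertia on affine equations cannot be extended to the class considered in [10], by (1.2) or by any other method based on evaluations (Corollary 4.3).

The improvement is qualitative. Our proof gives a positive margin, but no useful numerical value for it.

## 2 Preliminaries

**Definition 2.1** We write $\mathcal M(\varrho,L)$ for the class of operators $\mathcal F$ on a Hilbert space such that, for all $x,y$,
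$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge\varrho\|x-y\|^2,\qquad\|\mathcal Fx-\mathcal Fy\|\le L\|x-y\|.$$
For $\varrho>0$, such an operator is $\varrho$-strongly pseudomonotone and has exactly one zero.

**Definition 2.2** A *method* starts from a given $x_0\in H$ and evaluates $\mathcal F$ at points $w_1,w_2,\dots$. The point $w_n$ is a measurable function of a random seed and the first $n-1$ values obtained. The output $x_n$ is a measurable function of the seed and the first $n$ values. The method may depend on $\varrho$ and $L$.

Let $X$ be the real space $\ell^2(\mathbb Z)$, and put
$$V_n=\{x\in X:x_j=0\text{ for all }j>n\}.$$
A bounded function $\varphi(z)=\sum_l\varphi_lz^l$ on the unit circle, with real coefficients, acts on $X$ by
$$(\varphi x)_j=\sum_l\varphi_lx_{j+l}.$$
This action multiplies $\hat x(z)=\sum_jx_jz^{-j}$ by $\varphi(z)$, and its adjoint is the action of $\bar\varphi$. Integrals over the circle use normalized arc length.

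Let $H^\infty$ denote the bounded analytic functions on the unit disc. We shall often use two facts about $\varphi\in z^{-l}H^\infty$:

- $\varphi V_n\subset V_{n+l}$;
- if $0<r<1$ and $x_i=r^i$ for all $i\ge j-l$, then $(\varphi x)_j=\varphi(r)r^j$.

For $q\in[0,1)$, let $\Omega=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge q,\ |\zeta|\le1\}$. Set
$$\alpha=\arccos q,\qquad\nu=2-\frac\alpha\pi,\qquad\tau=\tan\frac\pi{2\nu}\in(1,\sqrt3\,],$$
$$\vartheta(z)=\arctan\Big(\tau\frac{1-z}{1+z}\Big),\qquad W(z)=q-\sin\alpha\,\tan(\nu\vartheta(z))=\frac{\cos(\alpha+\nu\vartheta(z))}{\cos(\nu\vartheta(z))}.$$
The two points $e^{i\omega}$ with $\tau|\tan(\omega/2)|=1$ divide the circle into open arcs $E_1\ni1$ and $E_2\ni-1$. Since $\tau\le\sqrt3$, we have $|1-z|\ge1$ on $E_2$. The map $W$ is classical (compare [2, 15]), and we need the following properties.

**Lemma 2.3** *The function $W$ maps the unit disc conformally onto the complement of $\Omega$ in the Riemann sphere, with a simple pole at $0$. The functions $zW$ and $z^2W'$ have real Taylor coefficients and are continuous on the closed disc. Moreover:*

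*(a) On $E_1$: $\operatorname{Re}\vartheta=0$, $\operatorname{Re}W=q$, $|W|<1$ and $zW'>0$.*

*(b) On $E_2$: $\operatorname{Re}\vartheta=\pi/2$, $\operatorname{Re}W>q$, $|W|=1$ and $zW'/W<0$.*

*(c) $W'$ vanishes at the two endpoints of these arcs.*

*(d) $W'>0$ on $(0,1]$ and $W(1)=q$. If $q>0$, then $W(r_{\rm aff}(q))=0$. If $q=0$, then $W'(1)=3\sqrt3/4$.*

*Proof* The function $\vartheta$ is real on $(-1,1)$ and maps the disc conformally onto the strip $0<\operatorname{Re}\vartheta<\pi/2$. It sends $E_1$ to the left edge and $E_2$ to the right edge. Thus $\nu\vartheta$ ranges over a strip of width $\pi-\alpha/2<\pi$, on which the tangent is injective, and $\nu\vartheta(0)=\pi/2$. With $y=\operatorname{Im}(\nu\vartheta)$, the boundary values are
$$W=q-i\sin\alpha\tanh y\ \text{ on }E_1,\qquad W=\frac{\cos(\alpha/2+iy)}{\cos(\alpha/2-iy)}\ \text{ on }E_2.$$
These trace the chord and the circular arc that bound $\Omega$. Differentiation gives
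$$W'(z)=\frac{2\tau\nu\sin\alpha}{\big((1+z)^2+\tau^2(1-z)^2\big)\cos^2(\nu\vartheta)}=\frac{2\tau\nu\sin\alpha}{(1+z)^2}\,\frac{\cos^2\vartheta}{\cos^2(\nu\vartheta)}.\tag{2.1}$$
For $z=e^{i\omega}$, the number
$$z^{-1}\big((1+z)^2+\tau^2(1-z)^2\big)=4\cos^2(\omega/2)-4\tau^2\sin^2(\omega/2)$$
is positive on $E_1$ and negative on $E_2$. Also, $\cos^2(\nu\vartheta)=\cosh^2y$ on $E_1$, and $W\cos^2(\nu\vartheta)=|\cos(\alpha/2+iy)|^2$ on $E_2$. This proves (a) and (b).

At the endpoints of the arcs, $|\operatorname{Im}\vartheta|\to\infty$. Hence $W\to q\pm i\sin\alpha$, and $W'\to0$ by (2.1), because $\nu>1$. This proves (c) and the continuity statements.

Finally, $W(r)=0$ when $\nu\vartheta(r)=\pi/2-\alpha$, that is, when
$$r=\frac{\sin(\alpha/\nu)}{\sin((\pi-\alpha)/\nu)}=2\sin\frac\alpha{2\nu}=r_{\rm aff}(q).$$
The rest of (d) follows from (2.1) and $\vartheta(1)=0$. □

The function $z^2W'$ has no zero in the disc, so it has a square root $h\in H^\infty$ that is positive on $(0,1]$. On the circle $|h|^2=|W'|$, and Lemma 2.3 gives
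$$\overline{z^{-1}h}=h\ \text{ on }E_1,\qquad\overline{z^{-1}h}=-\overline W h\ \text{ on }E_2.\tag{2.2}$$
Let $X_i$ consist of the $x\in X$ for which $\hat x$ vanishes almost everywhere outside $E_i$. Both arcs are symmetric under conjugation, so $X=X_1\oplus X_2$ orthogonally.

## 3 Main results

The multiplier $W$ belongs to $\mathcal M(q,1)$ and is a worst affine operator. We shall perturb it. The perturbation has to be defined on the whole space, because finite data that satisfy the two inequalities of Definition 2.1 need not extend to an operator that does [14].

The key observation is that, for $W$, the monotonicity inequality is tight only on $X_1$ and the Lipschitz inequality is tight only on $X_2$. To first order, a perturbation therefore needs a sign on each of these subspaces separately, and not on their sum. The first lemma exploits this freedom. Its use of positive parts resembles the flux limiters of numerical conservation laws [16].

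**Lemma 3.1** *Let $q\in[0,1)$ and $r_0\in(0,1)$. There exist a map $T:X\to X$, a number $\kappa>0$ and a continuous function $t$ on $[r_0,1]$, with $t(1)=0$ and $t(r)\le-\kappa(1-r)/2$, such that:*

*(a) $T(V_n)\subset V_n$ for all $n$.*

*(b) If $r\in[r_0,1)$, $c>0$ and $x_i=cr^i$ for all $i\ge j-2$, then $T(x)_j=t(r)cr^j$.*

*(c) For all $x,y\in X$ there is a bounded linear operator $P$ with $T(x)-T(y)=P(x-y)$ and*
$$\langle Pf,f\rangle\ge\|Pf\|^2+\|P^*f\|^2,\quad\forall f\in X_1\cup X_2.\tag{3.1}$$

No multiplier has these properties. By (a) and (c) it would be analytic with nonnegative real part, which would force $t(r)\ge0$.

*Proof* Put $\gamma=r_0/12$ and
$$b(z)=1+z-\gamma z^2,\qquad S(z)=(1-\gamma)(z-z^{-1})-\gamma(z^2-z^{-2}).$$
Since $\vartheta'(0)<0$, we can choose $a>0$ so that $R=e^{-a\vartheta}$ satisfies $R'(0)=R(0)/\gamma$. Both $R$ and $1/R$ belong to $H^\infty$. Define
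$$B(z)=b(z)/R(z),\qquad Q(z)=b(1/z)R(z).$$
By the choice of $a$, the coefficient of $z^{-1}$ in $Q$ is zero, so
$$Q+\gamma R(0)z^{-2}\in H^\infty.\tag{3.2}$$
By Lemma 2.3, $|R|$ is constant on each arc. Hence
$$\overline B=\Lambda_iQ\ \text{ on }E_i,\qquad\Lambda_1=1,\quad\Lambda_2=e^{a\pi}.\tag{3.3}$$
Write $x^+=\max(x,0)$ and $x^-=\min(x,0)$ coordinatewise, so that $x=x^++x^-$. For a constant $\Gamma>0$ to be chosen, let
$$T_0(x)=\Gamma x^-+(1-z)x+Sx^++B\big[(Qx^+)^-\big].\tag{3.4}$$
We shall take $T=\kappa T_0$.

(a) The function $S+BQ=2+\gamma^2+2(1-\gamma)z-2\gamma z^2$ is a polynomial, and
$$T_0(x)=\Gamma x^-+(1-z)x+(S+BQ)x^+-B\big[(Qx^+)^+\big].$$
Let $x\in V_n$ and $j>n$. By (3.2), $(Qx^+)_j=-\gamma R(0)x^+_{j-2}\le0$. Thus $(Qx^+)^+\in V_n$, and all four terms above lie in $V_n$.

(b) For $r\in[r_0,1)$ we have $Q(r)=(1+1/r-\gamma/r^2)R(r)>0$. So, for $x$ as in (b), $(Qx^+)_i>0$ for every $i\ge j$. The first and last terms of (3.4) then vanish at index $j$, and $T_0(x)_j=(1-r+S(r))cr^j$. Since $\gamma(1+r+1/r)\le3\gamma/r_0=1/4$,
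$$S(r)=-(1-r)\Big(1+\frac1r\Big)\Big(1-\gamma\Big(1+r+\frac1r\Big)\Big)\le-\frac32(1-r).$$
Hence $t(r)=\kappa(1-r+S(r))$ has the required properties.

(c) Given $x$ and $y$, there are diagonal operators $D_1,D_2$ with entries in $[0,1]$ such that
$$x^--y^-=D_1(x-y),\qquad(Qx^+)^--(Qy^+)^-=D_2Q(I-D_1)(x-y).$$
Therefore $T_0(x)-T_0(y)=P_0(x-y)$, where
$$P_0=\Gamma D_1+(1-z)+(S+BD_2Q)(I-D_1).$$
Let $f\in X_i$, and put
$$e_0=(1-z)f,\qquad e_1=D_1f,\qquad e_2=D_2Q(f-e_1).$$
Then
$$\langle e_0,f\rangle=\tfrac12\|e_0\|^2,\qquad\langle e_1,f\rangle\ge\|e_1\|^2,\qquad\langle e_2,Q(f-e_1)\rangle\ge\|e_2\|^2.$$
The multiplier $S$ is skew, and $S/(1-z)$ is bounded on the circle. Using (3.3) and $\Lambda_i\ge1$, we obtain
$$\begin{aligned}\langle P_0f,f\rangle&=\Gamma\langle e_1,f\rangle+\langle e_0,f\rangle+\langle e_1,Sf\rangle+\Lambda_i\langle e_2,Q(f-e_1)\rangle+\Lambda_i\langle e_2,Qe_1\rangle\\&\ge\Gamma\|e_1\|^2+\tfrac12\|e_0\|^2+\|e_2\|^2-M\|e_1\|\big(\|e_0\|+\|e_2\|\big),\end{aligned}$$
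where $M=\max\{\|S/(1-z)\|_\infty,\Lambda_2\|Q\|_\infty\}$. Choose $\Gamma=2M^2+1$. Young's inequality gives
$$\langle P_0f,f\rangle\ge\tfrac14\big(\|e_0\|^2+\|e_1\|^2+\|e_2\|^2\big).\tag{3.5}$$
On the other hand,
$$\begin{aligned}P_0f&=\Gamma e_1+e_0+Sf-Se_1+Be_2,\\P_0^*f&=\Gamma e_1-z^{-1}e_0+(I-D_1)\big(-Sf+\Lambda_i\overline Q(e_2+D_2Qe_1)\big).\end{aligned}$$
Both norms are at most a constant times $\|e_0\|+\|e_1\|+\|e_2\|$, and the constant does not depend on $D_1$, $D_2$ or $f$. By (3.5), there is a single $\kappa>0$ for which
$$\langle P_0f,f\rangle\ge\kappa\big(\|P_0f\|^2+\|P_0^*f\|^2\big).$$
Thus $P=\kappa P_0$ satisfies (3.1). □

The classical Loewner variation of a conformal map adds $\varepsilon zW'(z)p(z)$ to $W$, where $p$ is analytic with positive real part. Since $zW'=z^{-1}h\cdot h$, we can insert the nonlinear map $T$ in place of $p$.

**Lemma 3.2** *Let $q\in[0,1)$ and $r_0\in(0,1)$. There exist $G\in\mathcal M(q,1)$ on $X$, a number $\delta>0$ and a continuous function $g$ on $[r_0,1]$ such that:*

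*(a) $G(V_n)\subset V_{n+1}$ for all $n$.*

*(b) If $r\in[r_0,1)$ and $x_i=r^i$ for all $i\ge j-3$, then $G(x)_j=g(r)r^j$.*

*(c) $g(1)=q$, and $q-g(r)\ge(1+\delta)(q-W(r))$ on $[r_0,1]$.*

*Proof* Take $T$ from Lemma 3.1, and for $\varepsilon>0$ define
$$G_1(x)=Wx+\varepsilon z^{-1}h\,T(hx).$$
Fix $x,y\in X$, and put $d=x-y$ and $f=hd$. Write $d=d_1+d_2$ and $f=f_1+f_2$ according to $X=X_1\oplus X_2$. Then
$$\Delta:=G_1(x)-G_1(y)=Wd+\varepsilon z^{-1}hPf,$$
where $P$ satisfies (3.1). That inequality implies $\|Pf_i\|\le\|f_i\|$, and so $\|Pf\|^2\le2\|f\|^2$. If $\{i,j\}=\{1,2\}$ and $\|\xi\|\le\|f_j\|$, it also gives
$$\begin{aligned}\langle Pf,f_i+\xi\rangle&=\langle Pf_i,f_i\rangle+\langle f_j,P^*f_i\rangle+\langle Pf_i,\xi\rangle+\langle Pf_j,\xi\rangle\\&\ge\|Pf_i\|^2+\|P^*f_i\|^2-\big(\|P^*f_i\|+\|Pf_i\|\big)\|f_j\|-\|f_j\|^2\\&\ge-2\|f_j\|^2.\end{aligned}\tag{3.6}$$
By (2.2) and (3.6),
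$$\begin{aligned}\langle z^{-1}hPf,d\rangle&=\langle Pf,f_1-\overline Wf_2\rangle\ge-2\|f_2\|^2,\\\langle z^{-1}hPf,Wd\rangle&=-\langle Pf,f_2-Wf_1\rangle\le2\|f_1\|^2.\end{aligned}$$
Recall that $\operatorname{Re}W=q$ on $E_1$, $|W|=1$ on $E_2$ and $|h|^2=|W'|$. It follows that
$$\langle\Delta,d\rangle\ge q\|d\|^2-\int_{E_2}\Big[2\varepsilon|W'|-(\operatorname{Re}W-q)\Big]|\hat d|^2,\tag{3.7}$$
$$\|\Delta\|^2\le\big(1+2\varepsilon^2\|h\|_\infty^4\big)\|d\|^2+\int_{E_1}\Big[4\varepsilon|W'|-(1-|W|^2)\Big]|\hat d|^2.\tag{3.8}$$

The positive parts of the two square brackets are $o(\varepsilon)$, uniformly on their arcs. To see this, fix $s>0$. By Lemma 2.3(c), the part of each arc where $|W'|\ge s$ is compact. There the subtracted term has a positive minimum, so the bracket is negative for small $\varepsilon$. On the rest of the arc, the bracket is at most $4\varepsilon s$.

Hence there is $\sigma=\sigma(\varepsilon)\ge0$, independent of $x$ and $y$, such that $\sigma=o(\varepsilon)$ and
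$$\langle\Delta,d\rangle\ge q\|d\|^2-\sigma\|d_2\|^2,\qquad\|\Delta\|\le(1+\sigma)\|d\|.$$
On the circle, $2-z-z^{-1}=|1-z|^2$ lies in $[0,4]$, and it is at least $1$ on $E_2$. Therefore
$$G_2=G_1+\sigma(2-z-z^{-1})\in\mathcal M(q,1+5\sigma).$$
With $\sigma'=5\sigma/(1-q)$, we obtain
$$G=\frac{G_2+\sigma'qI}{1+\sigma'}\in\mathcal M(q,1).$$

Property (a) follows from Lemma 3.1(a). Lemma 3.1(b), with $c=h(r)$, gives (b) for the function $g$ defined by
$$q-g(r)=\frac{q-W(r)-\varepsilon rW'(r)t(r)+\sigma(1-r)^2/r}{1+\sigma'}.$$
In particular, $g(1)=q$. On $[r_0,1)$, the function $rW'(r)$ has a positive lower bound, and $(q-W(r))/(1-r)$ is positive and bounded. So $-rW'(r)t(r)\ge\kappa'(q-W(r))$ for some $\kappa'>0$ independent of $\varepsilon$. Consequently,
$$q-g(r)\ge\frac{1+\kappa'\varepsilon}{1+\sigma'}\,(q-W(r)).$$
Since $\sigma'=o(\varepsilon)$, the fraction exceeds $1$ for small $\varepsilon$. This proves (c). □

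We can now give the example. We identify $\mathbb R^n$ with the span of the first $n$ unit vectors of $\ell^2=\ell^2(\{1,2,\dots\})$, and put $\mathbb R^0=\{0\}$.

**Theorem 3.3** *There are absolute constants $q_*>0$ and $c_*\in(0,4/(3\sqrt3))$ with the following property. For every $q\in(0,1)$ there exist $r=r(q)\in(r_{\rm aff}(q),1)$, $\eta>0$ and $\Phi\in\mathcal M(q+\eta,1-\eta)$ on $\ell^2$ such that*
$$\Phi(\mathbb R^n)\subset\mathbb R^{n+1}\quad\forall n\ge0,\qquad\Phi(v)=0\ \text{ for }v=(r,r^2,r^3,\dots).$$
*If $q\le q_*$, then $r(q)\ge e^{-c_*q}$.*

*Proof* We first find $\bar r\in[r_{\rm aff}(q),1)$ and $G\in\mathcal M(q,1)$ that satisfy Lemma 3.2(a) and (b) with $r_0=\bar r$, for a continuous $g$ with
$$g(\bar r)<0<g(1).\tag{3.9}$$

*Case I: small $q$.* Apply Lemma 3.2 once, with modulus $0$ and $r_0=1/2$, to obtain $G_0$, $g_0$ and $\delta_0$. Fix $c_*$ with
$$\frac4{3\sqrt3\,(1+\delta_0)}<c_*<\frac4{3\sqrt3}.$$
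Put $G=qI+(1-q)G_0$, $g=q+(1-q)g_0$ and $\bar r=e^{-c_*q}$. Then $g(1)=q$. By Lemmas 3.2(c) and 2.3(d),
$$g(\bar r)\le q-(1+\delta_0)\frac{3\sqrt3}4c_*q+O(q^2).$$
Choose $q_*$ so that, for $0<q\le q_*$, we have $\bar r\ge1/2$, $g(\bar r)<0$ and, by (1.3), $\bar r\ge r_{\rm aff}(q)$.

*Case II: $q>q_*$.* Apply Lemma 3.2 with $r_0=\bar r=r_{\rm aff}(q)$. Since $W(\bar r)=0$, we get $g(\bar r)\le-\delta q<0$, while $g(1)=q$.

In both cases, replace $G$ by $(1-s)G+s\frac{1+q}2I$, and change $g$ accordingly. Take $s>0$ so small that (3.9) persists. Now $G\in\mathcal M(q+\eta,1-\eta)$ with $\eta=s(1-q)/2$. By (3.9), $g(r)=0$ for some $r\in(\bar r,1)$.

Regard $\ell^2$ as a subspace of $X$, with orthogonal projection $\Pi$. Let $v^0\in V_0$ have entries $r^{-1}$ and $1$ at the indices $-1$ and $0$, and zeros elsewhere. Define
$$\Phi(x)=\Pi\big(G(x+v^0)-G(v+v^0)\big),\qquad x\in\ell^2.$$
Then $\Phi\in\mathcal M(q+\eta,1-\eta)$ and $\Phi(v)=0$. Since $(v+v^0)_i=r^i$ for $i\ge-1$ and $g(r)=0$, we have $G(v+v^0)\in V_1$. For $x\in\mathbb R^n$, we have $G(x+v^0)\in V_{n+1}$. Hence $\Phi(x)\in\mathbb R^{n+1}$. □

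To cover all methods, we hide the coordinates by an isometry, as in [8], and make the operator ignore very small coordinates, as in [3]. The second step must preserve both constants, which we achieve with logarithmic cutoffs.

**Lemma 3.4** *Let $\Phi,v,r,\eta$ be as in Theorem 3.3, and put $m=q+\eta$. There exist numbers $\beta_i\in(0,r^i/2]$ and a map $\widetilde K:\ell^2\to\ell^2$ such that:*

*(a) For every linear isometry $U:\ell^2\to H$, the operator $\mathcal F_Ux=mx+U\widetilde K(U^*x)$ belongs to $\mathcal M(q,1)$ and vanishes at $Uv$.*

*(b) If $n\ge1$ and $|x_i|\le\beta_i$ for all $i\ge n$, then $\widetilde K(x)=\widetilde K(x_1,\dots,x_n,0,\dots)\in\mathbb R^n$.*

*Proof* The map $K=\Phi-mI$ is monotone and $1$-Lipschitz, and it sends $\mathbb R^n$ into $\mathbb R^{n+1}$. Write $y_{\ge l}$ for the tail of $y$ starting at index $l$. Comparing $y$ with its truncation to $\mathbb R^{j-2}$ gives
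$$|K(y)_j|\le\|y_{\ge j-1}\|,\qquad j\ge2.\tag{3.10}$$
Put $\eta_0=\eta/3$. For $j\ge2$, let
$$\psi_j(s)=\min\big\{1,\max\{0,\,1+2^{-j}\eta_0\log(2s/r^{j-1})\}\big\},\qquad\psi_j(0)=0.$$
This function vanishes exactly on an interval $[0,a_j]$ with $0<a_j<r^{j-1}/2$, and it equals $1$ for $s\ge r^{j-1}/2$. Let $\beta_i=2^{-i}\min\{a_2,\dots,a_{i+1}\}$. Then $\beta_i\le r^i/2$ and $\|\beta_{\ge j-1}\|\le a_j$. Define $\chi_1=1$ and, for $j\ge2$,
$$s_j(x)=\Big(\sum_{i\ge j-1}\max\{|x_i|-\beta_i,0\}^2\Big)^{1/2},\qquad\chi_j(x)=\psi_j(s_j(x)).$$
With $\chi(x)$ the corresponding diagonal operator, set
$$\widetilde K(x)=\chi(x)K(\chi(x)x).$$
Under the hypothesis of (b), $\chi_j(x)=0$ for $j>n$, and truncating $x$ after index $n$ does not change $\chi(x)$. This proves (b). Also $\chi(v)=I$, so $\mathcal F_U(Uv)=0$.

It remains to check the two constants. Move along a line in $H$ with unit direction $\xi$. Let $x$ be the image of the moving point under $U^*$, and let a dot denote the derivative along the line. Each $s_j$ is $1$-Lipschitz, and $\|x_{\ge j-1}\|\le2s_j(x)$ whenever $s_j(x)\ge a_j$. Hence, almost everywhere,
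$$|\dot\chi_j|\,\|x_{\ge j-1}\|\le2^{1-j}\eta_0,\qquad j\ge2.\tag{3.11}$$
Put $y=\chi(x)x$ and $J=\chi(x)U^*$, so that $\|J\|\le1$. By (3.10) and (3.11), the curves $y$, $K(y)$ and $\chi(x)K(y)$ are Lipschitz, and hence differentiable almost everywhere. Writing $w$ for the derivative of $K(y)$, we have
$$\dot y=J\xi+e,\qquad\dot{\mathcal F}_U=m\xi+J^*w+e',\qquad\|e\|,\|e'\|\le\eta_0.$$
The properties of $\Phi$ give
$$\langle w,\dot y\rangle\ge0,\qquad\|w\|\le\|\dot y\|\le2,\qquad\|w+m\dot y\|\le(1-\eta)\|\dot y\|.$$
The first two inequalities yield $\langle\dot{\mathcal F}_U,\xi\rangle\ge m-3\eta_0=q$. Next, write
$$\dot{\mathcal F}_U=J^*(w+m\dot y)+m(I-J^*J)\xi-mJ^*e+e'.$$
The map $\xi\mapsto(J\xi,(I-J^*J)^{1/2}\xi)$ is an isometry, so its adjoint has norm one. Since $m\le1-\eta$,
$$\|\dot{\mathcal F}_U\|\le\big(\|w+m\dot y\|^2+m^2(1-\|J\xi\|^2)\big)^{1/2}+2\eta_0\le1-\eta+3\eta_0=1.$$
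Integrating along the line proves (a). □

**Theorem 3.5** *Let $H$ be separable and infinite-dimensional, let $0<\varrho<L$, and let $r=r(\varrho/L)>r_{\rm aff}(\varrho/L)$ be as in Theorem 3.3. For every method and every $p\in(0,1)$, there is $\mathcal F\in\mathcal M(\varrho,L)$ with zero $u\ne x_0$ such that, with probability at least $1-p$,*
$$\|x_n-u\|\ge\tfrac12\,r^n\|x_0-u\|,\quad\forall n\ge0.\tag{3.12}$$
*If $\varrho/L\le q_*$, then $r^n\ge\exp(-c_*n\varrho/L)$, where $c_*<4/(3\sqrt3)$.*

*Proof* After translating and scaling, we may assume $x_0=0$, $L=1$ and $\varrho=q$. We choose distinct members $\phi_1,\phi_2,\dots$ of a fixed orthonormal sequence in $H$, and we run the method with the following answer to its $n$th query:
$$mw_n+\sum_{j\le n}\widetilde K\big(\langle w_n,\phi_1\rangle,\dots,\langle w_n,\phi_n\rangle,0,\dots\big)_j\,\phi_j.\tag{3.13}$$
Once $\phi_1,\dots,\phi_{n-1}$ are fixed, the random vectors $w_1,\dots,w_n$ and $x_0,\dots,x_{n-1}$ are defined. An orthonormal sequence tends weakly to zero. By dominated convergence, we can therefore choose a nonrandom $\phi_n$ such that, with probability at least $1-2^{-n}p$, its inner products with all these vectors have modulus at most $\beta_n$.

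Let $U$ send the $j$th unit vector to $\phi_j$, and put $\mathcal F=\mathcal F_U$ and $u=Uv$. With probability at least $1-p$, all the above events occur. In that case $|\langle w_n,\phi_i\rangle|\le\beta_i$ for all $i\ge n$, so (3.13) equals $\mathcal Fw_n$ by Lemma 3.4(b). The simulated run is thus the true run on $\mathcal F$. Moreover, $|\langle x_n,\phi_i\rangle|\le r^i/2$ for $i>n$. Hence
$$\|x_n-u\|^2\ge\frac14\sum_{i>n}r^{2i}=\frac14r^{2n}\|u\|^2.$$
The last assertion is part of Theorem 3.3. □

## 4 Linear convergence

We now compare Theorem 3.5 with what inertia achieves on affine equations.

**Algorithm 4.1** *Multi-step inertial method*

1. *Choose $k\ge1$, real numbers $\theta_1,\dots,\theta_k$ and $\lambda>0$. Set $x_{-k}=\dots=x_0\in H$.*
2. *For $n\ge0$, compute*
$$x_{n+1}=x_n+\sum_{j=1}^k\theta_j(x_{n+1-j}-x_{n-j})-\lambda\mathcal Fx_n.$$

The next statement is known in substance [2, 9]. We include a proof so that the comparison is self-contained.

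**Proposition 4.2** *Let $0<\varrho<L$ and $r_{\rm aff}(\varrho/L)<s<1$. There are parameters for Algorithm 4.1 and a constant $M$ such that*
$$\|x_n-u\|\le Ms^n\|x_0-u\|,\quad\forall n\ge0,\tag{4.1}$$
*for every affine $\mathcal F\in\mathcal M(\varrho,L)$ with zero $u$.*

*Proof* Assume $L=1$, and write $r_{\rm aff}=r_{\rm aff}(\varrho)$. Let $W_k$ be the Laurent series of $W$ truncated after $z^k$, and put
$$\Psi(z)=W_k(r_{\rm aff}z)-W_k(r_{\rm aff}).$$
We have $W(r_{\rm aff})=0$ and $r_{\rm aff}/s<1$. So, for large $k$, the values of $\Psi$ on $0<|z|\le1/s$ stay at a positive distance from $\Omega$. The polynomial $z\Psi(z)$ is negative at $0$ and vanishes at $1$. We may therefore define the parameters by
$$-\lambda z\Psi(z)=(1-z)\Theta(z),\qquad\Theta(z)=1-\sum_{j=1}^k\theta_jz^j.$$
Write $\mathcal Fx=A(x-u)$ and $Y(z)=\sum_{n\ge0}(x_n-u)z^n$. The recursion becomes
$$\lambda z\big(A-\Psi(z)I\big)Y(z)=\Theta(z)(x_0-u).$$
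The operator polynomial on the left equals $I$ at $z=0$. The numerical range of the complexification of $A$ lies in $\Omega$, so $\|(A-\zeta I)^{-1}\|\le1/\operatorname{dist}(\zeta,\Omega)$ for $\zeta\notin\Omega$. Thus $Y$ is analytic on $|z|\le1/s$, and on the boundary circle $\|Y\|\le M\|x_0-u\|$ with $M$ independent of $A$. Cauchy's estimate gives (4.1). □

**Corollary 4.3** *Let $0<\varrho<L$ and $q=\varrho/L$, and let $\Phi$, $v$ and $r(q)$ be as in Theorem 3.3.*

*(a) Let $H$ be separable and infinite-dimensional, and let $r_{\rm aff}(q)<s<r(q)$. Some multi-step inertial method with constant parameters satisfies (4.1) on all affine equations in $\mathcal M(\varrho,L)$. No method has error $O(s^n)$ after $n$ evaluations, almost surely, on all equations in $\mathcal M(\varrho,L)$, even if the implied constant may depend on the operator and the seed.*

*(b) Apply (1.2), or Algorithm 4.2 of [10], to $VI(L\Phi,\ell^2)$ with all starting points equal to $0$. Allow any number of further inertial terms and any rule for the parameters. After $n$ iterations, the distance to the solution is at least $r(q)^{2n}\|v\|$.*

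*Proof* Part (a) combines Proposition 4.2 and Theorem 3.5.

In (b) the projection is the identity, so every point computed is a linear combination of earlier points and operator values. Each iteration makes two evaluations. By Theorem 3.3, the iterate produced by the $n$th iteration lies in $\mathbb R^{2n}$, and $\operatorname{dist}(v,\mathbb R^{2n})=r(q)^{2n}\|v\|$. □

## 5 Conclusion

For every condition number $L/\varrho>1$, in infinite dimensions, nonlinear strongly monotone Lipschitz equations have a strictly worse optimal factor per evaluation than affine ones. The spectral calculations that motivate multi-step inertia therefore overstate what any method can guarantee on strongly pseudomonotone variational inequalities.

We have not determined the optimal factor. Its leading constant, as $\varrho/L\to0$, is at least the value $1/2$ of [7] and at most $c_*<4/(3\sqrt3)$. Our construction is a small perturbation of an affine operator, and a substantial numerical gap would probably require a different one.
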